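# Optimal Strategies with Few States

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy, Warmuth and Yellin solved the game in which a Gambler spreads a daily bet over $n$ events and a Casino assigns binary losses, subject to the best event losing at most $k$ times. Their optimal Gambler tracks a point in a lattice of $(k+2)^n$ states. We determine how far this memory can be reduced when $n$ is fixed and the Gambler is a deterministic finite-state machine with no outside clock. If the number of states $M$ tends to infinity and is $o(k^{(n-1)/2})$, the least possible regret is $(1+o(1))\,k\,(c_n/M)^{1/(n-1)}$, where $c_n=\frac{n}{(n-1)!}\big(\frac{n-1}{2}\big)^{n-1}$. Order $k^{(n-1)/2}$ states are necessary and sufficient for regret $O(\sqrt k)$. Approaching the minimax constant costs a further factor of $k$: for every sufficiently small fixed $\gamma>0$, coming within a factor $1+\gamma$ of the minimax regret takes $\Theta(k^{(n+1)/2})$ states.

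## 1 Introduction

This paper asks how much a Gambler must remember in order to play well against a Casino. We study the game of [AWY08] with a limit on the Gambler's memory.

**Finite-State Gambler vs. Casino:**

1. Knowing $n$ and the budget $k$, the Gambler builds a machine with at most $M$ states. Each state $q$ carries a bet $\mathbf w(q)$, which is an arbitrary probability vector on the $n$ events.
2. Every day the Casino sees the current bet and picks $\boldsymbol\ell\in\{0,1\}^n$. The Gambler pays $\mathbf w(q)\cdot\boldsymbol\ell$.
3. The machine moves to a state determined by $q$ and $\boldsymbol\ell$. It has no other memory and is not told the date.
4. The Casino may play as long as it likes, but it must leave some event with at most $k$ losses. The *regret* is the Gambler's total payment minus $k$.

With unlimited memory, the optimal bet on an event is the probability that it outlives the others under uniformly random losses [AWY08]. The resulting regret $R^*(k)$ has order $\sqrt k$. This strategy stores the loss count of every event.

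Less is known about small machines. Meron and Feder [MF04] found the optimal long-run regret of deterministic machines for predicting a binary sequence, a problem with two events. For $n$ events and a fixed horizon, Lu and Lu [LL11] determined the long-run regret up to a logarithmic factor. These results leave open the leading constant for $n\ge3$, and also the memory needed to approach the minimax value.

We answer both questions for the budgeted game. Let $R(k,M)$ be the least regret achievable with $M$ states. For each fixed $n\geq 2$ and large $k$ there are three regimes.

- If $M\to\infty$ and $M=o(k^{(n-1)/2})$, then
$$R(k,M)=(1+o(1))\,k\Big(\frac{c_n}{M}\Big)^{1/(n-1)},\qquad c_n:=\frac{n}{(n-1)!}\Big(\frac{n-1}{2}\Big)^{n-1}.$$
- There are constants $b_n,\gamma_n>0$ such that, for $k^{(n-1)/2}\le M\le b_nk^{(n+1)/2}$, the regret is $O(\sqrt k)$ but is at least $(1+\gamma_n)R^*(k)$.
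- If $M/k^{(n+1)/2}\to\infty$, then $R(k,M)=(1+o(1))R^*(k)$.

The lower bounds apply to arbitrary machines, whose states need not be functions of the loss counts. Most of the work goes into showing that a good machine must nevertheless contain a copy of part of the lattice.

Section 2 defines the value of the game. Section 3 develops tools for analyzing a random Casino. Section 4 constructs two small machines, and Section 5 proves the matching lower bounds. Section 6 compares the results with earlier ones, and Section 7 lists open problems.

## 2 The Value of the Game with $M$ States

Throughout, $n\ge2$ is fixed and implicit constants may depend on it. For a sequence $\sigma$ of loss vectors, let $\mathbf s(\sigma)$ be their sum. Let $L_q(\sigma)$ be the machine's total payment when it starts in state $q$, and let $q\sigma$ be the state it reaches. For the initial state $q_0$ we write $L(\sigma)$.

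**Definition 1** *The regret of a machine is $\sup\{L(\sigma)-k:\min_j s_j(\sigma)\le k\}$. The value $R(k,M)$ is the infimum of the regret over machines with at most $M$ states.*

We recall the unrestricted solution. For $\mathbf s\in\{0,\dots,k+1\}^n$, take independent Gamma variables $\Gamma_i$ of shape $k+1-s_i$ and scale one, with $\Gamma_i=0$ when the shape is zero. Put
$$V(\mathbf s)=\mathbb E\max_i\Gamma_i,\qquad \widehat p_i(\mathbf s)=\Pr(\Gamma_i>\Gamma_j\text{ for all }j\ne i).$$
These are the value and the survival probabilities of [AWY08], with their random walk run in continuous time. Corollary 10 and Lemma 11 of that paper give
$$\widehat p(\mathbf s)\cdot\boldsymbol\ell\le V(\mathbf s)-V(\mathbf s+\boldsymbol\ell)\tag{1}$$
for every binary $\boldsymbol\ell$ supported on $\{i:s_i\le k\}$. Their game includes a last day, which breaks the budget and costs exactly 1. By their Theorem 12 and the central limit theorem, the minimax regret in our convention is
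$$R^*(k)=V(\mathbf 0)-(k+1)=(g+o(1))\sqrt k,$$
where $g>0$ is the expected maximum of $n$ independent standard normal variables.

A *word* is a sequence of unit loss vectors $\mathbf e_i$, which we call its letters.

**Notation:**

| | |
|---|---|
| $d:=n-1,\quad T:=nk$ | (dimension and horizon) |
| $\Delta_n$ | (probability vectors on the events) |
| $\lvert\sigma\rvert,\quad\lvert\mathbf s\rvert$ | (length of a word, sum of coordinates) |
| $\bar{\mathbf z}:=(z_1-z_n,\dots,z_d-z_n)$ | (a vector modulo the all-ones vector $\mathbf 1$) |
| $H,\ h$ | (discrete and differential entropy, in nats) |

**Lemma 2** *If a machine has regret at most $R$, then $R\ge1/2$, and $L(\sigma)-s_j(\sigma)\le R$ for every $j$ and every word $\sigma$ of length at most $T$.*

**Proof:** Take any sequence with $\min_j s_j\le k$ and append $k-\min_j s_j$ days on which all events lose. Each such day costs 1, so the original sequence has $L-\min_j s_j\le R$. This covers all words of length at most $T$. It also covers the single day on which all events lose except one with the smallest bet, which gives $R\ge1-1/n$. ■

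## 3 A Randomized Casino

### 3.1 Random Words

A *random word* has independent uniform letters. Let $S_t$ be the sum of its first $t$ letters. Each letter costs any machine $1/n$ in conditional expectation. The walk $\bar S_t\in\mathbb Z^d$ is a martingale, and each of its coordinates has variance $2t/n$. We use two standard estimates for the multinomial distribution as $t\to\infty$:
$$\rho_t:=\frac tn-\mathbb E\min_jS_{t,j}=(g+o(1))\sqrt{t/n},\tag{2}$$
$$H(S_t)=\frac d2\ln(2\pi e t)-\frac n2\ln n+o(1).\tag{3}$$

The next lemma lets us smooth the walk at little cost.

**Lemma 3** *Let $U$ be uniform on $[-\frac12,\frac12]^d$. For every convex $\varphi:\mathbb R^d\to\mathbb R$ and every $x$,*
$$\mathbb E\varphi(x+U)-\varphi(x)\le n^n\big(\mathbb E\varphi(x+\bar S_n)-\varphi(x)\big).$$

**Proof:** Both $U$ and $\bar S_n$ are centered. After subtracting a supporting affine function we may therefore assume $\varphi\ge0=\varphi(x)$. Every point $u$ of the cube is a convex combination of the points $n\bar{\mathbf e}_i$, with coefficients $\lambda_n=(1-\sum_i u_i/n)/n$ and $\lambda_i=\lambda_n+u_i/n$ for $i\le d$. Hence $\varphi(x+U)\le\max_i\varphi(x+n\bar{\mathbf e}_i)$. Finally, $\bar S_n$ equals each $n\bar{\mathbf e}_i$ with probability $n^{-n}$. ■

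### 3.2 An Entropy Inequality

The following inequality is known in entropic optimal transport, where it follows from the dynamic formulation of the transport cost (see [CRL+20]). We include a short proof based on the integral maximum principle for the heat equation [Gri94].

**Lemma 4** *Let $X,P\in\mathbb R^d$ have a bounded joint density supported in a product $K_1\times K_2$ of compact sets. Suppose that $B(x,p)=f_1(x)+f_2(p)-x\cdot p$ is nonnegative on $K_1\times K_2$, with $f_1,f_2$ continuous. If $\mathbb EB(X,P)\le b$ and $b>0$, then*
$$h(X\mid P)+h(P\mid X)\le d\ln\frac{4\pi e\,b}{d}.$$

**Proof:** Let $\mu,\nu$ be the densities of $X,P$. Put $\varphi(x)=\|x\|^2/2-f_1(x)$ and $\psi(p)=\|p\|^2/2-f_2(p)$, so that $\varphi(x)+\psi(p)=\|x-p\|^2/2-B(x,p)$. For $0<t\le1$ define
$$\xi_t(x)=\min\Big\{\max_{K_1}\varphi,\ \min_{p\in K_2}\Big(\frac{\|x-p\|^2}{2t}-\psi(p)\Big)\Big\}.$$
This function is bounded, and it is Lipschitz away from $t=0$. It is a minimum of smooth solutions of $\partial_t\xi+\|\nabla\xi\|^2/2=0$, so it satisfies that equation almost everywhere. Also $\xi_t\le-\psi$ on $K_2$ and $\xi_1\ge\varphi$ on $K_1$.

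Let $u_t$ be the convolution of $u_0=\sqrt\nu\,e^\psi$ with the $N(0,tI)$ density. Integration by parts gives
$$\frac{\mathrm d}{\mathrm dt}\int u_t^2e^{2\xi_t}=-\int\|\nabla u_t+u_t\nabla\xi_t\|^2e^{2\xi_t}\le0.$$
As $t\to0$ we have $u_t\to u_0$ in $L^2$, while $\int u_0^2e^{2\xi_t}\le1$. Therefore $\int_{K_1}u_1^2e^{2\varphi}\le1$, and Cauchy–Schwarz yields
$$\iint\sqrt{\mu(x)\nu(p)}\,e^{-B(x,p)}\,\mathrm dx\,\mathrm dp=(2\pi)^{d/2}\int_{K_1}\sqrt\mu\,e^\varphi u_1\le(2\pi)^{d/2}.$$
Jensen's inequality under the joint law gives
$$h(X,P)-\tfrac12h(X)-\tfrac12h(P)-\mathbb EB\le\tfrac d2\ln2\pi.$$
Thus $h(X\mid P)+h(P\mid X)\le2b+d\ln2\pi$. Now apply this conclusion to $\beta X$ and $\beta B$, with $\beta=d/(2b)$. ■

### 3.3 Counting Records

Suppose each state $q$ has a *position* $y(q)\in\mathbb R^d$ and a *clock reading* $\tau(q)\in\mathbb R$. Let $Q_0,\dots,Q_m$ be the states visited on a random word of length $m$. Call $t<m$ a *record* if $\tau(Q_t)>\tau(Q_{t'})$ for all $t'<t$. The *tracking error* of step $t$ is
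$$\delta_t=\big\|y(Q_{t+1})-y(Q_t)-(\bar S_{t+1}-\bar S_t)\big\|_1.$$
A machine that tracks the walk and sets many records must be large. The proof is a discrete form of the parabolic Aleksandrov–Bakelman–Pucci argument of Krylov and Tso [Kry76, Tso85].

**Lemma 5** *Suppose that, with probability at least $p_0$, there are at least $N$ records and $\sum_{t<m}\delta_t\le\Lambda$. Then the number of states satisfies*
$$M\ge\frac{d!}{2n^d}\cdot\frac{(p_0N)^{d+1}}{(2\Lambda+d\sqrt m)^d}.$$

**Proof:** Translate the positions so that $y(Q_0)=0$. List the states as $q_1,\dots,q_M$ in nonincreasing order of $\tau$, and write $y_r=y(q_r)$. Fix $\beta>0$. Starting from $G_0=0$ on $[-\beta,\beta]^d$, define
$$u_r(y)=\min_{p\in[-\beta,\beta]^d}\big(G_r(p)+p\cdot y\big),\qquad v_r=1+\frac1n\sum_{i=1}^nu_{r-1}(y_r+\bar{\mathbf e}_i),$$
$$G_r(p)=\max\{G_{r-1}(p),\ v_r-p\cdot y_r\}.$$
The functions $u_r$ are concave, $\beta$-Lipschitz in $\|\cdot\|_1$, and nondecreasing in $r$. Moreover $u_0(y)=-\beta\|y\|_1$ and $u_r(y_r)\ge v_r$.

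We first bound $u_M(0)$ from above. For each $i$,
$$G_{r-1}(p)\ge u_{r-1}(y_r+\bar{\mathbf e}_i)-p\cdot(y_r+\bar{\mathbf e}_i).$$
Averaging over $i$ shows that $G_r\le G_{r-1}+1$. The same inequalities show that $G_r(p)>G_{r-1}(p)$ only if
$$p\cdot\bar{\mathbf e}_i>u_{r-1}(y_r+\bar{\mathbf e}_i)-v_r\quad\text{for every }i.$$
The right sides sum to $-n$, so these conditions describe a simplex of volume $n^d/d!$. Hence
$$(2\beta)^du_M(0)\le\int G_M\le Mn^d/d!.\tag{4}$$

For the lower bound, let $r_0=M$. For $t\geq1$, let $r_t$ be one less than the smallest index among $Q_0,\dots,Q_{t-1}$. Put $Y_{t+1}=y(Q_t)+\bar S_{t+1}-\bar S_t$. Then
$$u_{r_t}(y(Q_t))\ge\mathbf 1[t\text{ is a record}]+\mathbb E\big[u_{r_{t+1}}(Y_{t+1})\mid\text{first }t\text{ letters}\big].$$
Indeed, at a record we have $Q_t=q_r$ with $r\le r_t$ and $r_{t+1}=r-1$, and we use $u_r(y_r)\ge v_r$. At other times we use concavity and monotonicity in $r$.

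Stop after $m$ steps, or earlier just after the first step that takes the cumulative error above $\Lambda$. Call the number of steps taken $m'$. Sum the last inequality over $t<m'$. Replacing $Y_{t+1}$ by $y(Q_{t+1})$ at all steps but the last costs at most $\beta\Lambda$. Also $\|Y_{m'}\|_1\le\Lambda+\|\bar S_{m'}\|_1$, and optional stopping gives $\mathbb E\|\bar S_{m'}\|_1\le d\sqrt m$. Therefore
$$u_M(0)\ge p_0N-\beta(2\Lambda+d\sqrt m).$$
Choose $\beta$ to make the right side $p_0N/2$, and substitute in (4). ■

## 4 Two Small Gamblers

### 4.1 A Gambler without a Clock

The first machine is an integer version of projected gradient descent [Zin03]. It has an integer parameter $A\ge1$. Its states are the token counts $\mathbf x\in\mathbb Z_{\geq0}^n$ with $A\le|\mathbf x|\le A+d$.

**Algorithm 1** The token machine

```
x ← (⌈A/n⌉, ..., ⌈A/n⌉)
each day:
  find θ with Σ_i (x_i − θ)_+ = A, and bet w_i = (x_i − θ)_+ / A
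  for each losing event i, in turn:
    if x_i > 0 then x_i ← x_i − 1
    if |x| < A then give every event one more token
```

**Lemma 6** *Algorithm 1 has at most $n\binom{A+2d}{d}$ states. On every sequence of binary loss vectors,*
$$L\le\Big(1+\frac d{2A}\Big)\min_js_j+\frac{(A+d/2)^2}{2A}.$$

**Proof:** There are $n$ possible values of $|\mathbf x|$, which gives the count.

Removing a token from one event cannot raise $\theta$, so it cannot lower the bet on another event. A refill changes no bet. We may therefore charge each losing event its weight at the moment it is processed.

Since $A\ge\sum_i(x_i-\theta)$, we have $\theta\ge(|\mathbf x|-A)/n$. At the moment an event is processed, this lower bound lies in $[0,1)$. An event without tokens thus costs nothing, and any other event has $Aw_i\le x_i-(|\mathbf x|-A)/n$.

Let $\Phi(\mathbf x)=\frac12\sum_i(x_i-|\mathbf x|/n)^2$ and $c=A+d/2$. The potential $\Phi$ starts at zero and is unchanged by refills. Removing a token from $i$ lowers it by $x_i-|\mathbf x|/n-d/(2n)$. Hence each removal satisfies
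$$Aw_i\le\Phi(\mathbf x)-\Phi(\mathbf x-\mathbf e_i)+c/n.$$
Let $\mathbf r\le\mathbf s$ count the removals. At the end, $z:=x_j-|\mathbf x|/n$ equals $|\mathbf r|/n-r_j$, and $\Phi\ge z^2/2$. So for every $j$,
$$AL\le c(r_j+z)-z^2/2\le cs_j+c^2/2.\qquad■$$

### 4.2 Trimming the State Lattice

The second machine modifies the strategy of [AWY08] by ignoring events that are unlikely to survive. It has a parameter $\gamma\in(0,1)$.

**Algorithm 2** The trimmed lattice

```
x ← 0
each day:
  bet w_i proportional to (p̂_i(x) − γ/n)_+
  add 1 to x_i for every losing event i with w_i > 0
```

**Lemma 7** *Algorithm 2 has regret at most $R^*(k)/(1-\gamma)$ and needs at most*
$$n(k+1)\big(2+\sqrt{2n(k+1)/\gamma}\big)^d$$
*states.*

**Proof:** We always have $\mathbf x\le\mathbf s$, so $\min_jx_j\le k$ while the budget holds. The normalizing constant of the bet is at least $1-\gamma$. Summing (1) over the days gives
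$$(1-\gamma)L\le V(\mathbf 0)-V(\mathbf x)-\gamma|\mathbf x|/n.$$
Now $V(\mathbf x)\ge k+1-\min_jx_j$ and $|\mathbf x|/n\ge\min_jx_j$. The right side is therefore at most $R^*(k)+(1-\gamma)k$.

If $x_i-\min_jx_j=z>0$, Chebyshev's inequality for a difference of two Gamma variables gives $\widehat p_i(\mathbf x)\le2(k+1)/z^2$. So $x_i$ is raised only when $z<\sqrt{2n(k+1)/\gamma}$. The minimum never decreases, and hence every coordinate stays within $1+\sqrt{2n(k+1)/\gamma}$ of it. A state is specified by its minimum, a coordinate attaining it, and the other $d$ coordinates. ■

## 5 The Lower Bounds

Following [AWY08], we precede each formal proof with an informal sketch.

**Theorem 8** *Fix $n\ge2$. As $M\to\infty$, uniformly in $k\ge1$,*
$$R(k,M)\ge(1-o(1))\,k\,(c_n/M)^{1/d}.$$
*If also $M=o(k^{d/2})$, then $R(k,M)=(1+o(1))\,k\,(c_n/M)^{1/d}$.*

**Proof:** (*English Version*) Label each state with its worst future regret against each event. Draw a random weighting $P$ of the events, start the machine in the state whose label is best for $P$, and play a short random word. If the regret is small, the label must follow the random walk while remaining nearly best for $P$. Lemma 4 then forces the final label to have large entropy. But there are only $M$ labels. ■

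**Proof:** (*Formal Version*) For the upper bound, use Lemma 6 with the largest $A$ that $M$ permits, so that $A=(1-o(1))(d!M/n)^{1/d}$. The regret is at most $dk/(2A)+O(A)$, and $A^2=o(k)$.

For the lower bound, consider any sequence of budgets and machines with regret at most $\varepsilon k$, where $\varepsilon\to0$. It suffices to show that $\liminf M\varepsilon^d\ge c_n$. By Lemma 2, $k\to\infty$.

*Labels.* Define $\mathbf v^t(q)\in\mathbb R^n$ and $G_t:\Delta_n\to\mathbb R$ by
$$v^t_j(q)=\max_{\text{words }\sigma,\ |\sigma|\le t}\big(L_q(\sigma)-s_j(\sigma)\big),\qquad G_t(\mathbf p)=\min_q\mathbf p\cdot\mathbf v^t(q).$$
Then $0=G_0\le G_1\le\dots\le G_T\le\varepsilon k$. Fix a positive multiple $r$ of $n$, put $m=r^2$, and let $P$ be uniform on $\Delta_n$. For some $t$,
$$\mathbb E\big[G_{t+m}(P)-G_t(P)\big]\le D:=\frac{\varepsilon k}{\lfloor T/m\rfloor}=(1+o(1))\frac{m\varepsilon}n.$$

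Start the machine in a state $Q_0$ attaining $G_{t+m}(P)$, and put $Y=\mathbf v^{t+m}(Q_0)$. Feed it an independent random word. Let $L_a$ and $Q_a$ be its payment and state after $a\le m$ letters. Concatenating words shows that, coordinatewise,
$$\mathbf u_a:=Y+S_a-L_a\mathbf 1-\mathbf v^t(Q_a)\ge\mathbf 0.$$
Since $\mathbb EL_a=a/n=\mathbb E[P\cdot S_a]$, we obtain
$$\mathbb E\big[P\cdot(\mathbf v^t(Q_a)+\mathbf u_a)-G_t(P)\big]\le D.\tag{5}$$
In particular, $\mathbb E[P\cdot\mathbf u_a]\le D$.

*The gap function.* Define
$$F(\mathbf z)=\min_{\mathbf p\in\Delta_n}\big(\mathbf p\cdot\mathbf z-G_t(\mathbf p)\big),\qquad B(\mathbf z,\mathbf p)=\mathbf p\cdot\mathbf z-G_t(\mathbf p)-F(\mathbf z).$$
The function $B$ is nonnegative, convex in $\mathbf z$, and unchanged by adding multiples of $\mathbf 1$ to $\mathbf z$. We regard it as a function of $\bar{\mathbf z}$ and $(p_1,\dots,p_d)$. It then has the form required by Lemma 4, with $x=-\bar{\mathbf z}$. In these coordinates $h(P)=-\ln d!$.

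Because $F(\mathbf v^t(Q_a)+\mathbf u_a)\ge0$, inequality (5) gives
$$0\le B_a:=\mathbb EB(\bar Y+\bar S_a,P)\le D\qquad(a\le m).$$
Independently of everything else, draw $J$ uniformly from the $r$ consecutive integers ending at $m-n$, and draw $U$ as in Lemma 3. Put $X=\bar Y+\bar S_J+U$. Lemma 3 and a telescoping sum give
$$\mathbb EB(X,P)\le\mathbb EB_J+n^n\,\mathbb E[B_{J+n}-B_J]\le D\,(1+n^{n+1}/r).$$

*The entropy of $X$ is large.* Write $o_r(1)$ for quantities that depend only on $n,r$ and vanish as $r\to\infty$. The vector $\bar S_J$ determines $J\bmod n$, which is uniform. Together with $J$ it determines $S_J$. Thus (3) gives
$$h(X\mid P)=H(\bar S_J)\ge\ln n+H(S_J\mid J)=\frac d2\ln(2\pi em)+\Big(1-\frac n2\Big)\ln n+o_r(1).$$
The pair $(X,P)$ has a bounded density of compact support. Since $h(X)=h(P)+h(X\mid P)-h(P\mid X)$, Lemma 4 yields
$$\begin{aligned}h(X)&\ge-\ln d!+2h(X\mid P)-d\ln\frac{4\pi e\,m\varepsilon}{nd}-o_r(1)-o(1)\\&\ge\ln(c_n\varepsilon^{-d})-o_r(1)-o(1).\end{aligned}\tag{6}$$

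*The entropy of $X$ is small.* We have $X=\bar{\mathbf v}^t(Q_J)+\bar{\mathbf u}_J+U$, and the first term takes at most $M$ values. Hence $h(X)\le\ln M+h(\bar{\mathbf u}_J+U)$. Since $\|\bar{\mathbf u}_J\|_\infty\le(P\cdot\mathbf u_J)/\min_jP_j$, Hölder's inequality gives
$$\mathbb E\|\bar{\mathbf u}_J\|_\infty^{1/3}\le D^{1/3}\Big(\mathbb E\big[(\min_jP_j)^{-1/2}\big]\Big)^{2/3}=O(D^{1/3})=o(1).$$
Let $\operatorname{dist}(x)$ be the sup-norm distance from $x$ to $[-\frac12,\frac12]^d$. For $\beta>0$, comparison with the density proportional to $\exp(-\beta\operatorname{dist}(x)^{1/3})$ gives
$$h(\bar{\mathbf u}_J+U)\le\ln\int e^{-\beta\operatorname{dist}(x)^{1/3}}\mathrm dx+\beta\,\mathbb E\|\bar{\mathbf u}_J\|_\infty^{1/3}.$$
The integral tends to 1 as $\beta\to\infty$. Therefore $h(X)\le\ln M+o(1)$. Combine this with (6), let $\varepsilon\to0$, and then let $r\to\infty$. ■

By Theorem 8, regret $O(\sqrt k)$ requires $\Omega(k^{d/2})$ states. Lemma 6 with $A=\Theta(\sqrt k)$ achieves it with at most $k^{d/2}$ states. We now show that a nearly minimax Gambler needs a further factor of order $k$.

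**Theorem 9** *For each $n\ge2$ there are $b_n,\gamma_n>0$ such that, for all sufficiently large $k$,*
$$M\le b_nk^{(n+1)/2}\quad\Longrightarrow\quad R(k,M)\ge(1+\gamma_n)R^*(k).$$

**Proof:** (*English Version*) Consider a typical random word that ends with the events nearly tied, and compare it with another word that leads to the same state. The other word cannot have produced much more regret, since the Casino could then continue it and break the machine's guarantee. If it is shorter, it must have produced correspondingly less regret, since the Casino has more time left. These two restrictions let us read a position and a clock from the state alone. Lemma 5 then counts the states. ■

**Proof:** (*Formal Version*) Put
$$m=\lfloor T/4\rfloor,\qquad\eta=g/200,\qquad\lambda=\frac g{2n\sqrt k}.$$
Suppose a machine has regret at most $R=(g+\gamma)\sqrt k$, where $\gamma>0$ will be chosen depending only on $n$. Since $R^*(k)\sim g\sqrt k$, it suffices to prove that $M=\Omega(k^{(n+1)/2})$. We assume throughout that $k$ is large.

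*Slack.* For a word $\sigma$ of length at most $T$, let
$$a_j(\sigma)=L(\sigma)-s_j(\sigma),\qquad a_*(\sigma)=\frac1n\sum_{j=1}^na_j(\sigma),\qquad\operatorname{dev}(\sigma)=\max_j\Big|s_j(\sigma)-\frac{|\sigma|}n\Big|.$$
As in [Cov65, AWY08], we evaluate $\sigma$ by completing it at random. Define
$$Z(\sigma)=R-L(\sigma)-\frac{T-|\sigma|}n+\mathbb E\min_j\big(s_j(\sigma)+S_{T-|\sigma|,j}\big).$$
This is the expectation of $R-L+\min_js_j$ over random completions to length $T$. By Lemma 2, it is a nonnegative martingale along a random word. By (2), its initial value $R-\rho_T$ is at most $2\gamma\sqrt k$.

The function $\mathbf z\mapsto\mathbb E\min_j(z_j+S_{t,j})$ is concave and symmetric, so on the hyperplane $\sum_j z_j=0$ it is largest at the origin. It is also 1-Lipschitz in the sup norm. Consequently
$$0\le Z(\sigma)\le R-a_*(\sigma)-\rho_{T-|\sigma|}\le Z(\sigma)+\operatorname{dev}(\sigma).\tag{7}$$

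Say that $j$ *leads* in $\sigma$ if $s_i(\sigma)-s_j(\sigma)\ge n\sqrt k/\eta$ for all $i\ne j$. In that case, writing $S=S_{T-|\sigma|}$ and using $(x-c)_+\le x^2/(4c)$,
$$R-a_j(\sigma)-Z(\sigma)\le\sum_{i\ne j}\mathbb E\big(S_j-S_i-n\sqrt k/\eta\big)_+\le\eta\sqrt k.\tag{8}$$

*Good words.* The central limit theorem provides $p_0,\kappa\in(0,1)$, depending only on $n$, with two properties:

- A random word $\omega$ of length $m$ has $\operatorname{dev}(\omega)\le\eta\sqrt k$ with probability at least $2p_0$.
- For each such $\omega$ and each $j$, appending $m$ random letters makes $j$ lead with probability at least $\kappa$.

Call $\omega$ *good* if $\operatorname{dev}(\omega)\le\eta\sqrt k$ and $Z(\omega)\le\kappa\eta\sqrt k$. Set $\gamma=p_0\kappa\eta/2$. By Markov's inequality, a random $\omega$ is good with probability at least $p_0$.

*Other routes to the same state.* Fix a good $\omega$ and an event $j$. Since $Z$ is a nonnegative martingale, some continuation $\omega'$ of length $m$ makes $j$ lead and has $Z(\omega\omega')\le\eta\sqrt k$. By (8), $a_j(\omega\omega')\ge R-2\eta\sqrt k$.

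Let $\sigma$ be any word with $q_0\sigma=q_0\omega$ and $|\sigma|\le3m$. Appending $\omega'$ changes $a_j(\sigma)$ and $a_j(\omega)$ by the same amount, and $a_j(\sigma\omega')\le R$ by Lemma 2. Hence
$$a_j(\sigma)-a_j(\omega)\le2\eta\sqrt k\qquad(1\le j\le n).\tag{9}$$
Averaging gives the same bound for $a_*$. If $|\sigma|<m$, we also apply (7) to both words and obtain
$$a_*(\sigma)-a_*(\omega)\le2\eta\sqrt k-(\rho_{T-|\sigma|}-\rho_{T-m})\le3\eta\sqrt k-\lambda(m-|\sigma|).\tag{10}$$
The last step uses (2) and the fact that $g\sqrt{t/n}$ has slope at least $\lambda$ on $[0,T]$.

Define
$$\psi_0(\sigma)=a_*(\sigma)-\lambda|\sigma|,\qquad\psi_j(\sigma)=a_j(\sigma)+\psi_0(\sigma)\quad(1\le j\le n).$$
By (9) and (10), $\psi_j(\sigma)-\psi_j(\omega)\le5\eta\sqrt k-\lambda(|\sigma|-m)_+$ for $0\le j\le n$.

This bound passes to the prefixes $\omega_t$ of $\omega$. Suppose $|\sigma|\le2m$ and $\sigma$ leads to $Q_t:=q_0\omega_t$. Appending the last $m-t$ letters of $\omega$ to both $\sigma$ and $\omega_t$ shows that
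$$\psi_j(\sigma)-\psi_j(\omega_t)\le5\eta\sqrt k-\lambda(|\sigma|-t)_+\qquad(0\le j\le n).\tag{11}$$

*A position and a clock.* For each state reachable by a word of length at most $2m$, put
$$\Psi_j(q)=\max\{\psi_j(\sigma):|\sigma|\le2m,\ q_0\sigma=q\}.$$
For all other states put $\Psi_j(q)=0$. These functions do not depend on $\omega$.

Along a good word, (11) shows that $W_j(t):=\Psi_j(Q_t)-\psi_j(\omega_t)$ lies in $[0,5\eta\sqrt k]$. Since $\lambda m>5\eta\sqrt k$, it also shows that a word attaining $\Psi_j(Q_t)$ is shorter than $2m$. That word can be extended by the next letter of $\omega$. Therefore $W_j(t)$ is nondecreasing in $t$.

Now set
$$y(q)=\big(\Psi_n(q)-\Psi_j(q)\big)_{j=1}^d,\qquad\tau(q)=\frac1n\sum_{j=1}^n\Psi_j(q)-2\Psi_0(q).$$
Writing $W_*=\frac1n\sum_{j=1}^nW_j$, along a good word we have
$$y(Q_t)_j=\bar S_{t,j}+W_n(t)-W_j(t),\qquad\tau(Q_t)=\lambda t+W_*(t)-2W_0(t).$$
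By monotonicity of the $W_j$, the total tracking error is at most $\Lambda:=10d\eta\sqrt k$.

It remains to count records. Between times $0$ and $m-1$, the running maximum of $\tau$ rises by at least
$$\lambda(m-1)+W_*(m-1)-W_*(0)-10\eta\sqrt k.$$
A record at time $t\ge1$ raises it by at most $\lambda+W_*(t)-W_*(t-1)$. Including time 0, the number of records is therefore at least
$$m-10\eta\sqrt k/\lambda=m-T/10\ge T/10.$$
Lemma 5 with $N=T/10$ gives $M=\Omega(k^{d+1}/k^{d/2})=\Omega(k^{(n+1)/2})$. ■

**Corollary 10** *Fix $n\ge2$ and $0<\gamma<\gamma_n$. As $k\to\infty$, the least number of states that allows regret at most $(1+\gamma)R^*(k)$ is $\Theta(k^{(n+1)/2})$. If $k\to\infty$ and $M/k^{(n+1)/2}\to\infty$, then $R(k,M)/R^*(k)\to1$.*

**Proof:** Combine Theorem 9 with Lemma 7. ■

## 6 Comparison to Previous Bounds

Meron and Feder [MF04] showed that the optimal long-run regret per round of a deterministic $M$-state binary predictor, under Hamming loss and against constant predictors, is asymptotically $1/(2M)$. This agrees with Theorem 8 for $n=2$, because $c_2=1$ and the better constant predictor errs on at most half the rounds. The next constants are $c_3=3/2$ and $c_4=9/4$, and $c_n^{1/(n-1)}\to e/2$.

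For $n$ actions, $t$ rounds and $m^{n-1}$ states, Lu and Lu [LL11] proved a regret lower bound of $\Omega(t/m)$ and an upper bound of $O(m+(t/m)\ln(mn))$. The exponent $1/(n-1)$ is thus due to them. For fixed $n$ and binary losses, Lemma 6 removes the logarithm, and Theorem 8 gives the exact leading constant in the budgeted game.

A lower bound of their form falls below the minimax regret once $M$ exceeds order $k^{(n-1)/2}$. Theorem 9 gives a penalty that persists for a further factor of order $k$. We know of no earlier bound of this kind, even for two events.

A separate line of work [SWXZ22, PR23] treats randomized learners whose memory is sublinear in $n$, and determines that memory up to logarithmic factors. Our results concern the coefficient of the logarithm. For fixed $n$, the optimal order of regret takes $\frac{n-1}2\log_2k+O(1)$ bits. A factor $1+\gamma$ of optimal, for small fixed $\gamma$, takes $\frac{n+1}2\log_2k+O(1)$ bits. The lattice of [AWY08] uses $n\log_2k+O(1)$ bits.

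## 7 Conclusion

The random walk that solves the Gambler's game typically stays in a tube of length $k$ and width of order $\sqrt k$. We have shown that a nearly minimax deterministic machine needs, up to a constant, one state for each lattice point of this tube. One cross-section of the tube is enough for regret of the right order. Well below that size, the token machine is asymptotically optimal as its number of states grows.

Two questions remain. First, we have not determined the ratio $R(k,M)/R^*(k)$ in the middle regime, and we do not know whether it tends to a single constant there. Second, both lower bounds use deterministic transitions. A machine that tosses coins can keep approximate time cheaply, which may remove the second threshold. We do not know whether coins can also improve the constant $c_n$.
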